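# TreeAnc: The Unique Local Extension of Weighted Shapley Values to Feature Hierarchies and Its Exact Interactions in Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-induced indices make asymmetric explanations of tree ensembles fast, but a path cannot express a general feature hierarchy. The standard values for general hierarchies are #P-hard on trees of depth two, and they change when unused descendants are added. We call an efficient probabilistic value *local* if its division of an interaction depends only on the weight upstream of each subset of the interacting features. We prove that the weighted Shapley value of Kalai and Samet, which is defined for tiers, has exactly one local extension to all weighted directed acyclic graphs. This *ancestral value* follows Tversky's elimination by aspects, with ancestors as aspects. An inequality of Erdős–Ko–Rado type shows that it is also the unique local, hierarchy-respecting value that divides every pairwise interaction as evenly as possible. For any hierarchy on $n$ features and any ensemble with $L$ leaves and depth $D$, our algorithm TreeAnc computes its Shapley–Taylor interactions of all orders exactly in $O(L(nD+D^22^D))$ arithmetic operations. Unless P = NP, the dependence on $D$ cannot be made polynomial, even at first order.

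## 1 Introduction

Tabular features often come with a hierarchy: some are determined earlier, cause others, or serve as their context. Choi and Choi [1] introduced TreePII to bring such knowledge into exact explanations of tree ensembles. TreePII lets feature $i$ join a coalition independently with probability $p_i(t)$, for example $t^{c_i}$, and integrates over $t$. It is fast because each leaf needs information only about the features on its own path. The choice of priorities is left to the user.

Independence limits the hierarchies that a path can enforce. Suppose that feature 1 must arrive before 2, and 3 before 4. With independent arrival times, a fixed threshold separates each pair. Comparing the two thresholds shows that 1 always precedes 4 or that 3 always precedes 2, although neither relation was intended.

The classical weighted Shapley value [2] is defined only for a sequence of tiers. Its standard extensions to directed acyclic graphs (DAGs) average over all compatible orders [3, 4, 5]. They lose the per-leaf property, and exact computation is #P-hard already at depth two [6].

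We ask which attribution can enforce an arbitrary DAG while retaining a per-leaf property. When a leaf may use the upstream weights of its features, the extension problem has exactly one solution. This is unexpected, because a tiered hierarchy never has partially overlapping groups of descendants, and so appears to say nothing about how they should be treated.

Our main contributions are the following:

- We prove that the weighted Shapley value has a unique local, efficient, probabilistic extension to weighted DAGs. Its behavior on tiered hierarchies with at most three features determines it everywhere (Theorem 1).
- We prove a sharp lower bound on the asymmetry of every such value that is local and respects the hierarchy, whether or not it extends the weighted Shapley value. Only the ancestral value always attains the bound (Theorem 2).
- We compute its Shapley–Taylor interactions of all orders exactly, for every DAG, in time exponential only in tree depth (Theorem 3). Unless P = NP, no value that allows exactly the compatible orders can be computed exactly in polynomial time at unbounded depth (Proposition 2).

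## 2 Preliminaries

This section defines hierarchies and locality and reviews earlier work. Appendix A lists the notation.

### 2.1 Notations

**Hierarchies.** A *hierarchy* $H=(N,\preceq,c)$ is a finite partially ordered set of $n$ features with real weights $c_i>0$. A DAG defines one by reachability. The *ancestors* of $i$ form the set ${\downarrow}i=\{v:v\preceq i\}$, which contains $i$. We write ${\downarrow}R=\bigcup_{i\in R}{\downarrow}i$ and $c(X)=\sum_{v\in X}c_v$. The *exclusive weights* of two distinct features $i,j$ are

$$a=c({\downarrow}i\setminus{\downarrow}j),\qquad b=c({\downarrow}j\setminus{\downarrow}i).$$

A hierarchy is *tiered* if its features form a sequence of tiers, with $i\prec j$ exactly when $i$ lies in an earlier tier than $j$.

**Games.** For a game $g:2^N\to\mathbb R$ and disjoint sets $S,T$, the discrete derivative is $\Delta_S(T)=\sum_{Q\subseteq S}(-1)^{|S\setminus Q|}g(T\cup Q)$. The pure interaction of $R$ is the game $u_R(T)=\mathbf 1[R\subseteq T]$. Every game satisfies $g=\sum_R\Delta_R(\emptyset)u_R$.

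**Trees.** We use the path-dependent convention of [1, 7]. A leaf $l$ has value $f(l)$ and a set $F_l$ of at most $D$ path features. For $j\in F_l$, the number $PT_{l,j}\in\{0,1\}$ indicates whether the input satisfies all splits on $j$ along the path. The number $PB_{l,j}$ is the product of their coverage ratios. An ensemble with $L$ leaves defines the game

$$g(T)=\sum_l f(l)\prod_{j\in F_l\cap T}PT_{l,j}\prod_{j\in F_l\setminus T}PB_{l,j}.\tag{1}$$

### 2.2 Values on Hierarchies as Explanations

A *rule* assigns an efficient probabilistic value to every hierarchy. That is, it gives each feature $i$ a probability distribution $w_i$ on subsets of $N\setminus i$ such that, for all games,

$$\phi_i(g)=\sum_Tw_i(T)\Delta_{\{i\}}(T),\qquad \sum_i\phi_i(g)=g(N)-g(\emptyset).$$

By linearity, a rule is determined by its *shares* $\rho(i\mid R)=\phi_i(u_R)$ for $i\in R$. We use one structural result.

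**Weber's theorem [8].** *For every efficient probabilistic value, there is a random order of $N$ in which the set of predecessors of each $i$ has law $w_i$.*

In such a *representing order*, $\rho(i\mid R)$ is the probability that $i$ comes last in $R$. A rule *respects the hierarchy* if $\rho(i\mid\{i,j\})=0$ whenever $i\prec j$. Its representing orders are then almost surely linear extensions of $\preceq$.

On a tiered hierarchy, the *weighted Shapley value* [2] divides $u_R$ among the members of $R$ in the latest tier that $R$ meets, in proportion to their weights.

**Definition 1 (Locality)** The *projection* of $H$ on $R$ is the function

$$m_R(A)=c\big(\{v\in N:\{j\in R:v\preceq j\}=A\}\big),\qquad \emptyset\ne A\subseteq R.$$

A rule is *local* if its shares on $R$ depend only on $m_R$. Precisely, any bijection between feature sets of two hierarchies that preserves their projections also preserves their shares.

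By inclusion–exclusion, $m_R$ carries the same information as the upstream weights $c({\downarrow}Q)$ for $Q\subseteq R$. It also determines $\preceq$ on $R$.

Under a local rule, a leaf needs only the projection on $F_l$. A feature outside the path counts only through the weight it passes to path features. This is a weighted analogue of marginalizing latent variables in a causal graph, where each latent variable becomes a root and is identified by its observed children [9].

### 2.3 Hierarchy-Aware Explanations for Trees

Exact tree algorithms cover symmetric values and interactions [7, 10, 11] and path-induced indices [1]. For general DAGs, the precedence value [3] and the asymmetric Shapley value (ASV) [4] use a uniformly random linear extension. Companeetz et al. [12] give exact ASV algorithms for restricted graphs and use sampling otherwise. Algaba et al. [13] modify the precedence value to remove its dependence on irrelevant players.

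The closest work is the priority-aware Shapley value (PASV) [5], which extends both ASV and the weighted Shapley value. It is characterized within a prescribed factorized family of order distributions and is estimated by Markov chain sampling. Our characterization assumes no functional form.

The choice model that we arrive at is not new. It is Tversky's elimination by aspects [14], whose pairwise formula goes back to Restle [15]. Waiting for all ancestors is the idea behind conjunctive permission structures [16], and related random linear extensions occur in poset dimension theory [17]. Angel, Kechris and Lyons [18] proved rigidity results for consistent random orders of unweighted graphs. Our contribution is to show that locality forces this model, that it is extremal, and that its interactions can be computed exactly in trees.

## 3 The Ancestral Value

Give each feature $v$ an independent clock $\tau_v\in[0,1]$ with $\Pr(\tau_v\le t)=t^{c_v}$. To compare $i$ and $j$, find the latest clock in the symmetric difference ${\downarrow}i\,\triangle\,{\downarrow}j$. Whichever of $i,j$ has the owner of that clock as an ancestor comes later. We call this the *ancestral order*. Its expected marginal contributions define the *ancestral value* $\phi^*$, with shares $\rho^*$.

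All ancestor clocks of $i$ have rung by time $t$ with probability $t^{c({\downarrow}i)}$. Thus each feature separately follows a path of the kind used in [1], while features with common ancestors share clocks. A chain of three unit weights gives the exponents $1,2,3$ chosen by hand there.

**Proposition 1 (Shares of the Ancestral Value)** *The ancestral order is a total order whose possible outcomes are exactly the linear extensions of $H$. For $|R|\ge2$,*

$$\rho^*(i\mid R)=\frac1{\nu(R)}\sum_{A:\ i\in A\subsetneq R}m_R(A)\,\rho^*(i\mid A),\qquad \nu(R)=\sum_{\emptyset\neq A\subsetneq R}m_R(A).\tag{2}$$

*The ancestral value is local and equals the weighted Shapley value on tiered hierarchies.*

Intuition of proof: the latest clock that distinguishes members of $R$ eliminates all members that do not descend from it. See Appendix B.1.

For a pair, Equation 2 gives $\rho^*(i\mid\{i,j\})=a/(a+b)$. We call a rule *$\varepsilon$-proportional* if its pair shares are within $\varepsilon$ of this number in every hierarchy.

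**Theorem 1 (Uniqueness of the Local Extension)**

*(a) The ancestral value is the only local rule that equals the weighted Shapley value on tiered hierarchies. Agreement on tiered hierarchies with at most three features suffices.*

*(b) If a local rule respects the hierarchy and is $\varepsilon$-proportional, with $0<\varepsilon\le1$, then in every hierarchy*

$$|\rho(i\mid R)-\rho^*(i\mid R)|\le 4^{|R|+2}\,\frac{c({\downarrow}R)}{\min_{j\in R}c_j}\,\sqrt\varepsilon .$$

Intuition of proof: cut the upstream weight into equal pieces and add a nearly weightless feature for every set of pieces. Among $q$ pieces, at most one can come after the union of the others. Proportionality gives each piece probability $1/q$ of doing so, so exactly one does. That piece eliminates the features that lack it, and symmetry makes each successive elimination uniform. See Appendix B.2.

**Remark 1** Locality, agreement on tiers and nonnegativity are each needed. PASV extends the weighted Shapley value but is not local. Sorting by $c({\downarrow}i)$, with uniform tie-breaking, is local but does not extend it. Shares proportional to $m_R(\{i\})$ give a different linear, efficient, local extension, which must therefore have some negative weights $w_i(T)$.

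The next theorem does not assume the weighted Shapley value. It shows that locality and respect for the hierarchy force asymmetry even between unrelated features.

**Theorem 2 (Least Asymmetry)** *Consider a local rule that respects the hierarchy. Let $i,j\in R$ have exclusive weights $0<a\le b$, and suppose that no other member of $R$ has an ancestor in ${\downarrow}i\,\triangle\,{\downarrow}j$. Then*

$$\frac{\rho(i\mid R)}a\le\frac{\rho(j\mid R)}b.\tag{3}$$

*In particular, $\rho(i\mid\{i,j\})\le a/(a+b)\le 1/2$. The ancestral value always attains equality in Equation 3. It is the only such rule that attains equality for all pairs.*

Intuition of proof: place many copies of the pair on complementary arcs of a cycle. Two short arcs on which the lighter feature comes last must intersect, so few arcs can have this property. The counting is Katona's cycle method [19] for the Erdős–Ko–Rado theorem. See Appendix B.3.

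## 4 Extending the Ancestral Value to Interactions in Trees

### 4.1 Ancestral Interactions

We follow the Shapley–Taylor construction [20]. For nonempty $S$, let $T_S$ be the set of features preceding the first member of $S$ in the ancestral order. Define

$$I_S(g)=\mathbb E\,\Delta_S(T_S)=\sum_{i\in S}\ \sum_{T\subseteq N\setminus S}w_i^*(T)\,\Delta_S(T).\tag{4}$$

The second equality separates cases according to the first member of $S$. This is a probabilistic interaction index, and every context $T_S$ is closed under taking ancestors. Equation 4 involves only the weights $w_i^*$ of $\phi^*$, so every representing order of $\phi^*$ gives the same interactions.

For $S\subseteq R$, the number $I_S(u_R)$ is the probability that $S$ consists of the last $|S|$ members of $R$. It is zero if $S\not\subseteq R$. Hence, at every order $k$,

$$\sum_{0<|S|<k}\Delta_S(\emptyset)+\sum_{|S|=k}I_S(g)=g(N)-g(\emptyset).$$

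### 4.2 Exact Computation of Ancestral Interactions

**Theorem 3 (Complexity of All-Order Interactions)** *Given the weights and the relation $\preceq$ of any hierarchy, TreeAnc computes the interactions in Equation 4 for the game in Equation 1, at all orders together, in*

$$O\big(L(nD+D^22^D)\big)$$

*arithmetic operations. It stores $O(D2^D)$ numbers in addition to the input and output. Sets contained in no $F_l$ have zero interaction and are not listed.*

Intuition of proof: locality reduces each leaf to a problem on at most $D$ features. A Möbius transform turns Equation 2 into a recursion involving two subset sums. See Appendix B.4 and Algorithm 1.

The operation count does not depend on the weights or on the shape of the DAG. It is polynomial in the input size for balanced trees. A restriction on depth is needed regardless of locality.

**Proposition 2 (Hardness at Unbounded Depth)** *Consider a rule that, on each unit-weight hierarchy, has rational shares and a representing order whose possible outcomes are exactly the linear extensions. Computing its first-order value exactly on one decision tree, with coverages given in binary, is NP-hard under Turing reductions.*

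Intuition of proof: interpolation in the coverage ratios reveals the sizes of the ancestor-closed coalitions, which suffices to detect cliques. See Appendix B.5.

### 4.3 Comparison against ASV, PASV and TreePII

With unit weights, ASV and PASV both give $i$ a share of $u_{\{i,j\}}$ equal to the probability that $i$ follows $j$ in a uniform linear extension. Computing this probability is #P-hard [6]. A depth-two tree with both coverage ratios $1/2$ on the path to its only nonzero leaf can realize $\phi_i=(1+\rho(i\mid\{i,j\}))/4$. Bounding the depth therefore does not make these two values tractable.

They also depend on unused descendants. Start with two unrelated features and attach $q$ unused children to one of them. Its ASV share of their interaction falls from $1/2$ to $1/(q+2)$. Its ancestral share remains $1/2$.

For a fixed order, TreePII is polynomial in $D$, whereas TreeAnc is not. When all orders are requested, both visit every subset of each leaf's features. In that setting, TreeAnc handles an arbitrary DAG with the same exponential factor $2^D$.

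## 5 Applications

Consider five unit-weight features. Features 1 and 2 are contexts. Feature 3 descends from 1, feature 5 descends from 2, and feature 4 descends from both. No path enforces exactly this hierarchy, because the relations $1\prec3$ and $2\prec5$ form the obstruction in Section 1.

Let the game be the pure interaction of $R=\{3,4,5\}$. The projection gives weight one to each of $\{3\},\{4\},\{5\},\{3,4\},\{4,5\}$. Feature 4 has pair share $2/3$ against either neighbor, so Equation 2 gives

$$\phi_3^*=\phi_5^*=\frac{1+1/3}{5}=\frac4{15},\qquad \phi_4^*=\frac{1+2/3+2/3}{5}=\frac7{15}.$$

At second order, $I_{\{3,4\}}=I_{\{4,5\}}=13/30$ and $I_{\{3,5\}}=2/15$. These numbers come from the graph alone, without tuning any priorities.

## 6 Conclusion

Among efficient probabilistic values, locality determines how the weighted Shapley value extends from tiers to arbitrary hierarchies. The same extension divides pairwise interactions as evenly as locality and precedence permit. Its Shapley–Taylor interactions can be computed exactly for every DAG, at a cost exponential only in tree depth.

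## Limitations

Locality is a modeling assumption: it treats weights as additive and ignores how unused ancestors are connected to one another. The characterizations concern rules defined on all weighted hierarchies. They determine the first-order value, and through it the Shapley–Taylor interactions, but do not exclude other definitions of higher-order interaction. The ancestral value differs from ASV in general, and TreeAnc does not compute ASV. This paper reports no runtime experiments.

## A Table of Notations

| Notation | Description |
|---|---|
| ${\downarrow}i$, $c(X)$ | Ancestors of $i$, including $i$; total weight of $X$ |
| $a,b$ | Exclusive weights of a pair of features |
| $m_R(A)$ | Weight of the features whose descendants in $R$ are exactly $A$ |
| $\nu(R)$ | Weight upstream of some but not all members of $R$ |
| $\rho(i\mid R)$, $\rho^*(i\mid R)$ | Share of $i$ in $u_R$ under a general rule and under the ancestral value |
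| $I_S$ | Ancestral interaction of $S$ |
| $L$, $D$, $F_l$ | Total number of leaves, maximum depth, path features of leaf $l$ |

## B Full Proofs

### B.1 Proof of Proposition 1

The clocks are almost surely distinct. Write each set ${\downarrow}i$ as an indicator vector whose coordinates are sorted by decreasing clock. These vectors are distinct, and the ancestral order is their lexicographic order. It is therefore total, and it extends $\preceq$.

Suppose that the clocks increase along a given linear extension, which has positive probability. If $i$ precedes $j$ in that extension, then $j\notin{\downarrow}i$, and $j$ has the latest clock in ${\downarrow}i\cup{\downarrow}j$. The ancestral order thus equals the given extension.

Say that $v$ *splits* $R$ if it is an ancestor of some but not all members of $R$. Only these clocks affect the order on $R$. The variables $-\log\tau_v$ are independent exponentials with rates $c_v$. Hence a given splitting feature $v$ has the latest such clock with probability $c_v/\nu(R)$.

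On that event, the last member of $R$ is the last member of $A=\{j\in R:v\preceq j\}$. Every feature that splits $A$ also splits $R$ and differs from $v$. By memorylessness, the event does not change the law of the relative order of their clocks. Summing over $v$ proves Equation 2.

Since $m_R$ determines $m_A$ for every $A\subseteq R$, locality follows by induction on $|R|$. For two features in the same tier, ${\downarrow}i\,\triangle\,{\downarrow}j=\{i,j\}$. Each tier is therefore sorted by its own clocks, which gives the weighted Shapley shares. ∎

### B.2 Proof of Theorem 1

In both lemmas, the rule is local, respects the hierarchy, and is $\varepsilon$-proportional for some $\varepsilon\ge0$. We write $r=|R|\ge2$, and $\rho_m$ for the shares belonging to a projection $m$.

#### B.2.1 Nearby projections

**Lemma 1** *Let $m,m'$ be projections of two hierarchies on $R$ that induce the same partial order. Suppose that $a+b\ge\kappa>0$ for every pair under $m$, and that $\eta=\sum_A|m(A)-m'(A)|\le\kappa/2$. Then*

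$$|\rho_m(i\mid R)-\rho_{m'}(i\mid R)|\le r\,(2\varepsilon+4\eta/\kappa).$$

*Proof.* We realize both projections in one hierarchy. Every set with positive weight under $m$ or $m'$ is closed under taking descendants in $R$. The sets $A_j=\{j'\in R:j\preceq j'\}$ are distinct and have positive weight under both projections. For sufficiently small $\delta>0$, the function

$$m_0(A)=\min\{m(A),m'(A)\}-2\delta\,\mathbf 1[A=A_j\text{ for some }j]$$

is therefore nonnegative.

For each $j\in R$, create features $j^-,j^1,j^2,j^+$ of weight $\delta$, with $j^-\prec j^1\prec j^+$ and $j^-\prec j^2\prec j^+$. Give each of the copies $R^1=\{j^1\}_{j\in R}$ and $R^2=\{j^2\}_{j\in R}$ the partial order of $R$. For each nonempty $A\subseteq R$, add the following roots, omitting any of weight zero:

- a *shared* root of weight $m_0(A)$, preceding $j^-$ for all $j\in A$;
- a root of weight $\max\{m(A)-m'(A),0\}$, preceding $j^1$ for all $j\in A$;
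- a root of weight $\max\{m'(A)-m(A),0\}$, preceding $j^2$ for all $j\in A$.

Take the transitive closure. In the projection on $R^1$, the first two roots for $A$ contribute to $A$, and the features $j^-,j^1$ contribute $2\delta$ to $A_j$. Nothing else contributes, so this projection is $m$. Likewise, the projection on $R^2$ is $m'$.

Fix $j\ne i$, and let $a_0,b_0$ be the exclusive weights of this pair under $m_0$. Then $a_0+b_0\ge\kappa-\eta-2r\delta$. The shared roots preceding $j^-$, and also those preceding $j^+$, are exactly those whose set $A$ contains $j$. The same holds for $i$. All features other than shared roots have total weight $\eta+4r\delta$.

Consequently, each of the pairs $(i^-,j^+)$ and $(i^+,j^-)$ has exclusive weights $a_0+x$ and $b_0+y$, where $x,y\ge0$ and $x+y\le\eta+4r\delta$. For each pair,

$$\left|\frac{a_0+x}{a_0+b_0+x+y}-\frac{a_0}{a_0+b_0}\right|\le\frac{\eta+4r\delta}{\kappa-\eta-2r\delta}=:\beta_\delta .$$

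In a representing order, for $s=1,2$, almost surely

$$\{i^-\text{ after }j^+\}\subseteq\{i^s\text{ after }j^s\}\subseteq\{i^+\text{ after }j^-\}.$$

The probabilities of the outer events differ by at most $2\varepsilon+2\beta_\delta$. This bounds the probability that the two copies order $i,j$ differently. A union bound over $j$ gives $|\rho_m(i\mid R)-\rho_{m'}(i\mid R)|\le r(2\varepsilon+2\beta_\delta)$. The left side does not depend on $\delta$, and $\lim_{\delta\to0}\beta_\delta\le2\eta/\kappa$. ∎

#### B.2.2 Rigidity on the subset lattice

Let $\Omega$ be a set of $M$ *pieces*, and fix $\omega>0$. The hierarchy $H_\delta$ has a feature $[X]$ for each nonempty $X\subseteq\Omega$, ordered by inclusion. Singletons have weight $\omega$, and all other features have weight $\delta$.

**Lemma 2** *Identify $R$ with $r$ distinct features $[X_j]$ of $H_\delta$. Then*

$$\limsup_{\delta\to0}|\rho(i\mid R)-\rho^*(i\mid R)|\le2^rM\varepsilon .$$

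*Proof.* Take a representing order and apply an independent uniform permutation of $\Omega$. By locality, this changes no share. We may therefore assume that the law of the order is invariant under permutations of $\Omega$.

*Step 1: decisive pieces.* For $Q\subseteq R$ with $|Q|\ge2$, put

$$C_Q=\bigcap_{j\in Q}X_j,\qquad U_Q=\Big(\bigcup_{j\in Q}X_j\Big)\setminus C_Q\ne\emptyset .$$

Call $x\in U_Q$ *decisive for $Q$* if $U_Q=\{x\}$, or if $[C_Q\cup\{x\}]$ comes after $[C_Q\cup(U_Q\setminus\{x\})]$.

If $x$ is decisive, then $[C_Q\cup\{x\}]$ comes after $[C_Q\cup\{x'\}]$ for every other $x'\in U_Q$, because the order extends inclusion. Thus at most one piece is decisive for $Q$.

When $|U_Q|\ge2$, the exclusive weights in the defining comparison tend to $\omega$ and $(|U_Q|-1)\omega$ as $\delta\to0$. Each piece of $U_Q$ is therefore decisive with probability at least $1/|U_Q|-\varepsilon-o(1)$. These events are disjoint. Hence every $Q$ has a decisive piece, except with probability at most

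$$\theta=2^rM\varepsilon+o(1).$$

*Step 2: elimination.* Suppose that $x$ is decisive for $Q$, and let $Q_x=\{j\in Q:x\in X_j\}$. This is a nonempty proper subset of $Q$. For $j\in Q_x$ we have $X_j\supseteq C_Q\cup\{x\}$. For $j\in Q\setminus Q_x$ we have $X_j\subseteq C_Q\cup(U_Q\setminus\{x\})$. Every member of $Q_x$ therefore comes after every member of $Q\setminus Q_x$. This also holds when $U_Q=\{x\}$, by inclusion.

A *run* is a sequence $x_1,\dots,x_t$ with $Q_0=R$, $x_s\in U_{Q_{s-1}}$ and $Q_s=(Q_{s-1})_{x_s}$. It is *complete* if $Q_t$ is a singleton. It *occurs* if each $x_s$ is decisive for $Q_{s-1}$. At most one complete run occurs, and one does with probability at least $1-\theta$. If it ends at $\{i\}$, then $i$ is last in $R$.

*Step 3: symmetry.* Fix an incomplete run $x_1,\dots,x_t$, possibly empty, and let $\mathcal E$ be the event that it occurs. For every $s\le t$, we have $Q_t\subseteq Q_{s-1}$ and $x_s\in C_{Q_t}$. It follows that

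$$U_{Q_t}\subseteq U_{Q_{s-1}}\setminus\{x_s\}.$$

A permutation supported on $U_{Q_t}$ thus preserves $C_{Q_{s-1}}$, $U_{Q_{s-1}}$ and $x_s$ for all $s\le t$. It preserves $\mathcal E$ and $C_{Q_t}$ as well. Consequently, the disjoint events

$$\mathcal E\cap\{x\text{ is decisive for }Q_t\},\qquad x\in U_{Q_t},$$

have equal probabilities, each at most $\Pr(\mathcal E)/|U_{Q_t}|$. By induction, a complete run occurs with probability at most $\prod_s|U_{Q_{s-1}}|^{-1}$.

These products sum to one over all complete runs, since they describe choosing each piece uniformly. The actual probabilities sum to at least $1-\theta$, so their total shortfall is at most $\theta$. Let $\lambda_i$ be the sum of the products over complete runs ending at $\{i\}$. Then

$$\rho(i\mid R)\ge\lambda_i-\theta,\qquad 1-\rho(i\mid R)\ge1-\lambda_i-\theta .$$

The number $\lambda_i$ depends on neither the rule nor $\delta$. By Proposition 1, the same argument applies to $\phi^*$ with $\varepsilon=0$. Hence $\rho^*(i\mid R)\to\lambda_i$, which proves the lemma. ∎

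#### B.2.3 Completing the proof

For part (b), let $m=m_R$, $\kappa=\min_{j\in R}c_j$ and $W=c({\downarrow}R)$. Every pair in $R$ has $a+b\ge\kappa$. Set $\omega=2^{-r-2}\kappa\sqrt\varepsilon$.

For each nonempty $A\subseteq R$, create $\lfloor m(A)/\omega\rfloor$ pieces of type $A$. There are $M\le W/\omega$ pieces in total. Let $X_j$ consist of the pieces whose type contains $j$. Every type that occurs is closed under descendants in $R$, and each type $A_j$ occurs because $m(A_j)\ge\kappa\ge\omega$. Thus the sets $X_j$ are nonempty, and $X_j\subseteq X_{j'}$ exactly when $j\preceq j'$.

The projection $m'$ of $H_\delta$ on the features $[X_j]$ satisfies

$$\eta\le2^r\omega+2^M\delta=\kappa\sqrt\varepsilon/4+o(1).$$

Apply Lemma 1 to the given rule and to $\phi^*$, compare the two rules on $H_\delta$ by Lemma 2, and let $\delta\to0$. This gives

$$|\rho(i\mid R)-\rho^*(i\mid R)|\le r(2\varepsilon+\sqrt\varepsilon)+r\sqrt\varepsilon+4^{r+1}\frac W\kappa\sqrt\varepsilon\le4^{r+2}\frac W\kappa\sqrt\varepsilon .$$

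For part (a), existence is Proposition 1. Suppose that a local rule agrees with the weighted Shapley value on tiered hierarchies with at most three features.

A pair $i\prec j$ has the projection of a two-feature chain, so $i$ has share zero. An incomparable pair has the projection of two siblings with weights $a,b$ and a common parent of weight $c({\downarrow}i\cap{\downarrow}j)$, where the parent is omitted if that weight is zero. Its shares are therefore $a/(a+b)$ and $b/(a+b)$.

The rule thus respects the hierarchy and is $\varepsilon$-proportional for every $\varepsilon>0$. Part (b) gives $\rho=\rho^*$. ∎

### B.3 Proof of Theorem 2

By hypothesis, the only sets of positive $m_R$-weight containing exactly one of $i,j$ are $\{i\}$ and $\{j\}$. Their weights are $a$ and $b$. If $a=b$, exchanging $i,j$ preserves the projection, and locality gives equality. Assume that $a<b$, and choose positive integers $\alpha,M$ with

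$$\frac a{a+b}<\frac\alpha M<\frac12 .$$

*Construction.* Keep the hierarchy induced on ${\downarrow}R\setminus({\downarrow}i\,\triangle\,{\downarrow}j)$. It contains $R\setminus\{i,j\}$ and $K={\downarrow}i\cap{\downarrow}j$. Add roots of weight $\omega<a/\alpha$, indexed by $\mathbb Z_M$, and let $J_s=\{s,\dots,s+\alpha-1\}$. For each $s\in\mathbb Z_M$, add two features:

- $i_s$, of weight $a-\alpha\omega$, descending from $K$ and the roots in $J_s$;
- $j_s$, descending from $K$, the roots outside $J_s$, and every $i_t$ with $J_t\cap J_s=\emptyset$.

As $\omega\uparrow a/\alpha$, the weight of the new strict ancestors of $j_s$ tends to $(M-\alpha)a/\alpha<b$. For $\omega$ close enough to $a/\alpha$, we can give $j_s$ a positive weight that brings the total to $b$. Each set $R_s=(R\setminus\{i,j\})\cup\{i_s,j_s\}$ then has the same projection as $R$.

*Counting.* In a representing order, let $Y$ be the set of $s$ for which $i_s$ is last in $R_s$. Let $Y'$ be the set of $s$ for which $j_s$ is last in $R_s$. These sets are disjoint.

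Suppose that $s\in Y$ and $J_t\cap J_s=\emptyset$. Then $i_t,j_s,i_s,j_t$ arrive in that order, and all of $R\setminus\{i,j\}$ precedes $i_s$. Hence $t\in Y'$. This shows that

$$Y'\supseteq Y+\{\alpha,\dots,M-\alpha\}.$$

A nonempty proper subset of $\mathbb Z_M$ gains at least one element when united with its shift by one. If $Y\neq\emptyset$, then $Y'$ is proper, and so $|Y'|\ge|Y|+M-2\alpha$. Together with $|Y|+|Y'|\le M$, this gives $|Y|\le\alpha$. Therefore

$$|Y'|\ge|Y|+\frac{|Y|}\alpha(M-2\alpha)=\frac{M-\alpha}\alpha|Y|.$$

The resulting inequality also holds when $Y=\emptyset$. By locality, $\mathbb E|Y|=M\rho(i\mid R)$ and $\mathbb E|Y'|=M\rho(j\mid R)$. Taking expectations and letting $\alpha/M\downarrow a/(a+b)$ proves Equation 3.

*Equality.* Expand $b\rho^*(i\mid R)-a\rho^*(j\mid R)$ using Equation 2. The terms for $\{i\}$ and $\{j\}$ cancel. Every other contributing set contains both features and satisfies the same hypothesis with the same $a,b$. Its term vanishes by induction on $|R|$.

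Conversely, a hierarchy-respecting rule with equality for all pairs is $0$-proportional. If it is local, Theorem 1(b) identifies it with $\phi^*$. ∎

### B.4 Proof of Theorem 3

By linearity, it suffices to treat one leaf, with $F=F_l$. We use Yates's method [21]: a Kronecker product of at most $D$ matrices of size $2\times2$ can be applied in $O(D2^D)$ operations, one coordinate at a time. Subset sums, superset sums and their inverses all have this form.

*Projection.* Scanning the $n$ features computes $m_F$ in $O(nD+2^D)$ operations. For nonempty $R\subseteq F$, two transforms give

$$\mu(R)=\sum_{A\supseteq R}m_F(A),\qquad c({\downarrow}R)=c({\downarrow}F)-\sum_{\emptyset\ne A\subseteq F\setminus R}m_F(A).$$

Then $\nu(R)=c({\downarrow}R)-\mu(R)$, which is positive for $|R|\ge2$.

*Shares.* Fix $i\in F$ and put $\rho^*(i\mid R)=0$ when $i\notin R$. Define $h_i$ by $\rho^*(i\mid R)=\sum_{\emptyset\ne Q\subseteq R}h_i(Q)$, so that $h_i(\{j\})=\mathbf 1[j=i]$. Multiply Equation 2 by $\nu(R)$ and add $\mu(R)\rho^*(i\mid R)$ to both sides. This gives

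$$c({\downarrow}R)\,\rho^*(i\mid R)=\sum_{\emptyset\ne A\subseteq F}m_F(A)\,\rho^*(i\mid R\cap A)=\sum_{\emptyset\ne Q\subseteq R}\mu(Q)h_i(Q).$$

Isolating the term $Q=R$ yields, for $|R|\ge2$,

$$h_i(R)=\frac1{\nu(R)}\left[\sum_{\emptyset\ne Q\subsetneq R}\mu(Q)h_i(Q)-c({\downarrow}R)\sum_{\emptyset\ne Q\subsetneq R}h_i(Q)\right].\tag{5}$$

Process the sets $R$ by increasing size. Each sum costs $O(D)$ operations, as follows. Number the features of $F$. For $z=h_i$ or $z=\mu h_i$, with $z(\emptyset)=0$, store

$$s_0(R)=z(R),\qquad s_t(R)=s_{t-1}(R)+\mathbf 1[t\in R]\,s_{t-1}(R\setminus t).$$

Here $s_t(R)$ sums $z$ over the subsets of $R$ obtained by deleting only features numbered at most $t$. The sum over proper subsets of $R$ is thus $\sum_{t\in R}s_{t-1}(R\setminus t)$, which uses only entries already computed. All shares of $i$ take $O(D2^D)$ operations.

*Interactions.* Let $w_i^F(T)$ be the probability that the predecessors of $i$ within $F$ are exactly $T$. It is zero if $i\in T$. One inverse transform recovers it from

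$$\rho^*(i\mid Q\cup i)=\sum_{T:\ Q\subseteq T\subseteq F\setminus i}w_i^F(T),\qquad Q\subseteq F\setminus i.\tag{6}$$

The leaf contributes nothing unless $S\subseteq F$. In that case, Equations 1 and 4 give the contribution

$$f(l)\prod_{j\in S}(PT_{l,j}-PB_{l,j})\sum_{i\in S}B_i(S),\tag{7}$$

where

$$B_i(S)=\sum_{T\subseteq F\setminus S}w_i^F(T)\prod_{j\in T}PT_{l,j}\prod_{j\in F\setminus(S\cup T)}PB_{l,j}.$$

With rows indexed by membership in $S$ and columns by membership in $T$,

$$B_i=\left(\bigotimes_{j\in F}\begin{pmatrix}PB_{l,j}&PT_{l,j}\\1&0\end{pmatrix}\right)w_i^F.\tag{8}$$

Each $i\in F$ therefore costs $O(D2^D)$ operations and reuses the same memory. Summing over features and leaves proves both bounds. ∎

### B.5 Proof of Proposition 2

We use interpolation, as in [22]. Given a graph $(V,E)$ and an integer $q$, take the unit-weight features $V\cup E\cup\{i\}$. Each vertex precedes its incident edges, and $i$ is unrelated to all other features. By the assumption on the representing order, $w_i(T)>0$ exactly when $T\subseteq V\cup E$ contains both endpoints of each of its edges.

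Build a tree with one path that tests every feature once. The input follows this path to a leaf of value one, and every other leaf has value zero. Use coverage ratio $1/2$ for $i$, ratio $s$ for vertices and ratio $t$ for edges. Then

$$\phi_i=\frac12\sum_Tw_i(T)\,s^{|V\setminus T|}\,t^{|E\setminus T|}.$$

Evaluate this polynomial for all $s,t\in\{1/2,1/3,\dots,1/(|V|+|E|+2)\}$. These ratios are realized by integer coverages of polynomial bit length. Interpolation recovers all coefficients in polynomial time.

The coefficient of $s^{|V|-q}t^{|E|-\binom q2}$ is positive exactly when some subgraph has $q$ vertices and $\binom q2$ edges. This decides whether the graph has a clique of size $q$. ∎

## C Pseudo-Code for Main Algorithm

**Algorithm 1** TreeAnc

**Require:** tree ensemble, input, hierarchy $(N,\preceq,c)$

**Ensure:** $I_S$ for every nonempty $S$ contained in some $F_l$

1. Initialize all outputs to zero.
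2. **for** each leaf $l$ **do**
   1. Compute $PT_{l,j}$ and $PB_{l,j}$, the projection on $F=F_l$, and the tables $\mu(R)$, $c({\downarrow}R)$ and $\nu(R)$.
   2. **for** each $i\in F$ **do**
      1. Compute $h_i$ by Equation 5, and obtain $\rho^*(i\mid\cdot)$ by subset sums.
      2. Invert Equation 6 to obtain $w_i^F$.
      3. Compute $B_i$ by Equation 8.
      4. For every $S$ with $i\in S\subseteq F$, add the $i$-th term of Equation 7 to $I_S$.
3. **return** all $I_S$.
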